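\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}

\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\er}{\Delta\mathcal{L}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Aexp}{\mathcal{A}_{\sf RegExp}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\|#1\|}
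\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Stochastic Convex Optimization with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic convex optimization (SCO) from $n$ samples, with $L$-Lipschitz losses on a convex set of radius $M$ in $\re^d$. Bassily, Feldman, Talwar and Thakurta showed that differentially private algorithms match the non-private excess population loss $\Theta(ML/\sqrt n)$ until the dimension is nearly $n$. Their result leaves room for a constant factor, and to our knowledge the right constant was unknown even without privacy.

We show that the constant is $1/2$. As $n,d\to\infty$, the minimax excess loss under $(\eps,\delta)$-differential privacy is $(\frac12+o(1))ML/\sqrt n$ if and only if $d\cdot\min\{d,\log(1/\delta)\}=o(\eps^2n)$. This is also exactly the range in which the ratio of the private and non-private minimax losses tends to one. In this range a private algorithm needs asymptotically a quarter of the samples required by the classical guarantee for non-private SGD. Without privacy the constant is $1/2$ if and only if $d=o(n)$. When $d\gg n$, it remains $1/2$ for smooth losses but is at least $1/\sqrt e$ for non-smooth ones.
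\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{stochastic convex optimization} (SCO), an algorithm receives $n$ independent samples from an unknown distribution $\D$. It must find a point in a convex set $\W\subset\re^d$ whose \emph{population loss} $\cL(w)=\E_{z\sim\D}[\ell(w,z)]$ is close to the minimum. The losses are convex and Lipschitz.\footnote{We take the Lipschitz constant $L$ and the radius $M$ of $\W$ to be $1$. For general values, every bound on the excess loss is multiplied by $ML$. Throughout, $\eps\le1$ and $\delta\le1/n^2$, as in \cite{BFTT19}.} We ask exactly how small the excess loss can be made, with and without differential privacy (DP) \cite{DMNS06}.

The order of magnitude is understood. Improving on \cite{BST14}, Bassily, Feldman, Talwar and Thakurta \cite{BFTT19} gave $(\eps,\delta)$-DP algorithms with expected excess loss
\[
O\left(\max\left\{\frac1{\sqrt n},\ \frac{\sqrt{d\log(1/\delta)}}{\eps n}\right\}\right).
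\]
Thus privacy does not change the rate when the first term dominates. Their three bounds, for noisy SGD, its smoothed version and objective perturbation, are stated with the constants $10$, $24$ and $2\sqrt2$ in front of $1/\sqrt n$. Later work attains the same rate by other algorithms, some of them faster \cite{FKT20,BFGT20,GLL22}.

In this regime, any remaining cost of privacy lies in the constant, and the square of the constant multiplies the number of samples. To measure that cost one first needs the non-private constant. The best upper bound we know of is $1$, which comes from averaged SGD \cite{NY83}. The value $1$ is exactly right in two neighboring models: online convex optimization \cite{ABRT08} and high-dimensional minimization with a subgradient oracle \cite{DT16}. Lower bounds for learning from samples are usually stated only up to constants. The classical argument with a biased coin gives $2\max_t t\,\Phi(-t)\approx0.34$, where $\Phi$ is the normal distribution function.

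\subsection{Our contribution}

Let $R_{\eps,\delta}(n,d)$ and $R(n,d)$ be the minimax excess losses with and without privacy. We show that as $n,d\to\infty$,
\begin{equation}\label{eq:main}
R_{\eps,\delta}(n,d)^2=\frac{1+o(1)}{4n}+\Theta\left(\frac{d\log(1/\delta)}{\eps^2n^2}\right),
\end{equation}
provided that $\log(1/\delta)\le d$ and $d\log(1/\delta)\le\eps^2n^2$. So the constants of \cite{BFTT19} can be lowered to $1/2$, and no further.

Our first result is the upper bound (Section~\ref{sec:upper}). It needs no smoothness. The algorithm is the regularized exponential mechanism of \cite{GLL22,GTU22}, and our contribution is its analysis. An argument by uniform stability bounds the bias of regularization and the generalization error separately. We use the fact that they cannot both be extremal. If $w^*$ is the optimum, the bound on the bias is largest when the output stays at $w^*/2$, and such an output is uncorrelated with the sampling noise in the gradient at $w^*$. This trade-off gives $1/2$ for the linear part of the loss. We then show that the nonlinear part contributes only a lower-order term.

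Our second result is a matching lower bound, which holds without privacy and for linear losses (Section~\ref{sec:lower}). The constraint set is the convex hull of roughly $2^{d/2}$ random unit vectors, one of which is the optimum. The data reveal a direction whose correlation with the optimum is $1/\sqrt2$. The number of vertices is chosen so that many of them have this correlation and none has noticeably more. No algorithm can single out the optimum among them, and a wrong choice has inner product about $1/2$ with it.

Next, we show that the squares of the statistical and privacy lower bounds add (Section~\ref{sec:price}). This completes the proof of \eqref{eq:main}. It also identifies, for all $0\le\delta\le1/n^2$, when privacy is asymptotically free:
\[
\frac{R_{\eps,\delta}(n,d)}{R(n,d)}\to1
\quad\Longleftrightarrow\quad
d\cdot\min\{d,\log(1/\delta)\}=o(\eps^2n).
\]

Finally, we show that non-private SCO has a threshold of its own (Section~\ref{sec:high}). Although its rate is independent of the dimension, its constant equals $1/2$ if and only if $d=o(n)$. For $d\gg n$ the constant depends on the smoothness $\beta$ of the loss. It is $1/2$ for $\beta\ll\sqrt n$ and at least $1/\sqrt e\approx0.607$ for $\beta\gg\sqrt n$. The scale $\beta\approx\sqrt n$ enters \cite{BFTT19} as a condition for the stability of noisy SGD. Our result shows that the problem itself becomes harder at this scale.

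We do not determine the constant hidden in the second term of \eqref{eq:main}, the constant for fixed $d$, or the non-smooth constant for $d\gg n$. The last of these lies between $1/\sqrt e$ and $1$.

\paragraph{Related work:}
Sharp statistical guarantees for stochastic optimization are known in a local sense, around a fixed problem with positive curvature \cite{DR21,JP26}. Exact worst-case bounds are known for particular stochastic gradient methods \cite{GS26,CR26}. We consider the worst case over all convex Lipschitz problems and the best of all algorithms.

Several ingredients of our proofs come from earlier work. Carmon, Livni and Yehudayoff \cite{CLY23} split the loss into its linearization at the optimum and a nonnegative Bregman divergence, in order to bound the sample complexity of empirical risk minimization. We use the same decomposition. The factor $1/4$ in our bias bound is the one in the tight analysis of the proximal point method \cite{THG17}. Random spherical codes go back to Shannon \cite{Sha59}, and their estimation error at rates above capacity is analyzed in \cite{MGS10}. Codes were used in SCO by Feldman \cite{Fel16} to rule out uniform convergence. Taken alone, the privacy term of our lower bound is a known consequence of fingerprinting \cite{BUV14,BST14,DSSUV15,SU16}. We include a proof of the form that we need.

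\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
Norms are Euclidean and logarithms are natural. A \emph{problem} in dimension $d$ is a triple $(\W,\Z,\ell)$. Here $\W$ is a nonempty compact convex subset of the unit ball of $\re^d$, and $\ell:\re^d\times\Z\to\re$ is measurable, and convex and $1$-Lipschitz in its first argument. Defining $\ell$ on all of $\re^d$ loses nothing, since a convex Lipschitz function on $\W$ has such an extension. We may also assume that $\ell(0,z)$ is bounded, since subtracting it does not affect excess losses. For a distribution $\D$ on $\Z$ and a dataset $S=(z_1,\dots,z_n)$, put
\[
\cL(w;\D)=\E_{z\sim\D}[\ell(w,z)],\qquad \hL(w;S)=\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
The loss is \emph{$\beta$-smooth} if every $\ell(\cdot,z)$ has a $\beta$-Lipschitz gradient on $\re^d$.

\paragraph{Differential privacy \cite{DMNS06,DKMMN06}:}
Two datasets are \emph{neighbors} if they differ in one entry. An algorithm $\A$ is $(\eps,\delta)$-DP if $\PP[\A(S)\in E]\le e^\eps\,\PP[\A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. By iteration, for datasets differing in at most $j$ entries this inequality holds with parameters $(j\eps,\,je^{j\eps}\delta)$. This property is called group privacy. We assume $0<\eps\le1$ and $0\le\delta\le1/n^2$, and write
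\[
\Lambda=\min\{d,\log(1/\delta)\},
\]
with $\Lambda=d$ when $\delta=0$.

\paragraph{Minimax excess loss:}
An algorithm knows the problem and maps $\Z^n$ to $\W$, possibly at random. Its expected excess population loss is
\[
\er(\A;\D)=\E_{S\sim\D^n,\,\A}[\cL(\A(S);\D)]-\min_{w\in\W}\cL(w;\D).
\]
We define
\[
R(n,d)=\sup_{(\W,\Z,\ell)}\ \inf_{\A}\ \sup_{\D}\ \er(\A;\D).
\]
Restricting the infimum to $(\eps,\delta)$-DP algorithms defines $R_{\eps,\delta}(n,d)$. Restricting instead the outer supremum to $\beta$-smooth losses defines $R^\beta(n,d)$. All three are nondecreasing in $d$, and averaged SGD gives $R(n,d)\le1/\sqrt n$. Limits are taken along sequences in which both $n$ and $d$ tend to infinity. The parameters $\eps,\delta,\beta$ may vary along the sequence.

\begin{defn}[Hard instance]
An \emph{instance} is a problem together with a finitely supported prior on distributions $\D$. It is \emph{$(m,r)$-hard} if every algorithm with $m$ samples has $\E_\D[\er(\A;\D)]\ge r$. It is \emph{privately $(m,r)$-hard} if this holds for every $(\eps,\delta)$-DP algorithm.
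\end{defn}

An algorithm can discard samples, so the same bound $r$ applies to algorithms with fewer than $m$ samples.

We use two standard facts. The first combines first-order optimality with the interchange of subdifferential and expectation. The second follows from the logarithmic Sobolev inequality for strongly log-concave measures. Densities on $\W$ are with respect to Lebesgue measure on its affine hull.

\begin{fact}[See \cite{Ber73,CLY23}]\label{fact:opt}
Let $w^*$ minimize $\cL(\cdot;\D)$ over $\W$. There is a measurable choice of subgradients $g(z)\in\partial\ell(w^*,z)$ such that $\ip{\E_{z\sim\D}[g(z)]}{w-w^*}\ge0$ for all $w\in\W$.
\end{fact}

\begin{fact}[See \cite{BL00}]\label{fact:conc}
Let $P$ have density proportional to $e^{-U}$ on $\W$, where $U$ is $\mu$-strongly convex. If $f$ is $K$-Lipschitz, then $\E_P[e^{t(f-\E_Pf)}]\le e^{t^2K^2/(2\mu)}$ for all $t\in\re$. Consequently $\mathrm{Var}_P(f)\le K^2/\mu$, and $P(f>\E_Pf+s)\le e^{-\mu s^2/(2K^2)}$ for $s\ge0$.
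\end{fact}

\section{Private SCO via Regularized Sampling}\label{sec:upper}

This section proves our upper bounds for general convex Lipschitz losses. They are all attained by Algorithm~\ref{alg:exp}, which is due to \cite{GLL22,GTU22}. An efficient sampler that approximates its output in total variation is given in \cite{GLL22}.

\begin{algorithm}
\caption{$\Aexp$: Regularized exponential mechanism}\label{alg:exp}
\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\Z^n$, problem $(\W,\Z,\ell)$, regularization parameter $\lambda>0$, inverse temperature $k>0$.
\STATE Let $J_S(w)=\hL(w;S)+\frac\lambda2\norm{w}^2$.
\STATE Let $\pi_S$ be the distribution on $\W$ with density proportional to $\exp(-kJ_S(w))$.
\RETURN $\hw\sim\pi_S$.
\end{algorithmic}
\end{algorithm}

The guarantees are expressed through the quantities
\[
\nu=\frac2n\sqrt{\frac k\lambda},\qquad \zeta(\nu)=2\nu\sqrt{\log(1/\nu)}+2\nu^2.
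\]
We use $\zeta$ only for $\nu\le1/4$. In that range $\zeta(\nu)<3/4$, and $\zeta(\nu)\to0$ as $\nu\to0$. The privacy guarantee is known \cite{MT07,GLL22}. We give its short proof because the tail bound in it is needed later.

\begin{thm}[Privacy guarantee of $\Aexp$]\label{thm:priv}
Algorithm~\ref{alg:exp} is $(4k/n,0)$-DP. It is also $(\eps,\delta)$-DP whenever $\nu^2/2+\nu\sqrt{2\log(1/\delta)}\le\eps$.
\end{thm}

\begin{proof}
For neighbors $S,S'$, let $P=\pi_{S'}$, $Q=\pi_S$ and $h=\log(dP/dQ)$. Up to an additive constant, $h$ equals $k(J_S-J_{S'})$, so it is $(2k/n)$-Lipschitz. Since $\E_P[e^{-h}]=1$, it vanishes somewhere in $\W$. Hence $|h|\le4k/n$, which is the first claim.

Fact~\ref{fact:conc} with $\mu=k\lambda$ gives $1=\E_P[e^{-h}]\le\exp(-\E_Ph+\nu^2/2)$. Thus $\E_Ph\le\nu^2/2$, and
\begin{equation}\label{eq:tail}
P\left(h>\nu^2/2+s\right)\le e^{-s^2/(2\nu^2)}\qquad\text{for all }s\ge0.
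\end{equation}
Under the stated condition $P(h>\eps)\le\delta$, and so $P(E)\le e^\eps Q(E)+\delta$ for every event $E$.
\end{proof}

\begin{thm}[Excess population loss of $\Aexp$]\label{thm:upper}
Suppose $\nu\le1/4$. For every problem in dimension $d$ and every distribution $\D$,
\[
\er(\Aexp;\D)\le\frac1{1-\zeta(\nu)}\left(\frac\lambda4+\frac{1+24\nu}{4\lambda n}+\frac dk\right).
\]
\end{thm}

The proof rests on two lemmas. The first bounds the empirical loss. Its negative term will pay for part of the generalization error.

\begin{lem}\label{lem:emp}
For every dataset $S$ and every $u\in\W$, a sample $\hw\sim\pi_S$ satisfies
\[
\E[\hL(\hw;S)]-\hL(u;S)\le\frac dk+\frac\lambda4-\lambda\,\E\norm{\hw-u/2}^2.
\]
\end{lem}

\begin{proof}
For $t\in(0,1)$, let $\hw_t=(1-t)\hw+tu$. The map $w\mapsto(1-t)w+tu$ sends $\W$ into itself and multiplies volume by at least $(1-t)^d$. A change of variables therefore gives
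\[
\E\left[e^{k(J_S(\hw)-J_S(\hw_t))}\right]
=\frac{\int_\W e^{-kJ_S((1-t)w+tu)}\,dw}{\int_\W e^{-kJ_S(w)}\,dw}\le(1-t)^{-d}.
\]
By Jensen's inequality, $\E[J_S(\hw)-J_S(\hw_t)]\le-\frac dk\log(1-t)$. On the other hand, convexity of $\hL$ gives
\begin{equation}\label{eq:segment}
J_S(\hw)-J_S(\hw_t)\ge t\left(\hL(\hw;S)-\hL(u;S)\right)-\lambda t\ip{\hw}{u-\hw}-\frac{\lambda t^2}2\norm{u-\hw}^2.
\end{equation}
Take expectations, divide by $t$ and let $t\to0$. The lemma follows from $\norm u\le1$ and the identity $\ip{\hw}{u-\hw}=\norm u^2/4-\norm{\hw-u/2}^2$.
\end{proof}

The usual stability bound says that replacing one sample changes the expectation of a Lipschitz function by $O(1/(\lambda n))$. That is the order of our main term, so it is too weak here. The second lemma improves it for nonnegative functions of small mean.

\begin{lem}\label{lem:nonneg}
Suppose $\nu\le1/4$. Let $S,S'$ be neighbors and let $b:\W\to[0,\infty)$ be $2$-Lipschitz. Then
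\[
\E_{\pi_{S'}}[b]-\E_{\pi_S}[b]\le\zeta(\nu)\,\E_{\pi_{S'}}[b]+\frac{6\nu}{\lambda n}.
\]
\end{lem}

\begin{proof}
Define $P,Q,h$ as in the proof of Theorem~\ref{thm:priv}, and let $\tau=\nu^2/2+2\nu\sqrt{\log(1/\nu)}$. Since $b\ge0$ and $1-e^{-h}\le h\le\tau+(h-\tau)_+$, the Cauchy--Schwarz inequality gives
\[
\E_P[b]-\E_Q[b]=\E_P[b\,(1-e^{-h})]\le\tau\,\E_P[b]+\sqrt{\E_P[b^2]}\,\sqrt{\E_P[(h-\tau)_+^2]}.
\]
By \eqref{eq:tail}, $P(h>\tau+s)\le\nu^2e^{-s^2/(2\nu^2)}$ for $s\ge0$. Hence
\[
\E_P[(h-\tau)_+^2]\le\nu^2\int_0^\infty2s\,e^{-s^2/(2\nu^2)}\,ds=2\nu^4.
\]
By the variance bound in Fact~\ref{fact:conc},
\[
\sqrt{\E_P[b^2]}\le\E_P[b]+\frac2{\sqrt{k\lambda}}=\E_P[b]+\frac4{\nu\lambda n}.
\]
It remains to note that $\tau+\sqrt2\,\nu^2\le\zeta(\nu)$ and $4\sqrt2\le6$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

Write $\Delta=\er(\Aexp;\D)$, and take $w^*$ and $g$ from Fact~\ref{fact:opt}. Following \cite{CLY23}, consider the Bregman divergence
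\[
b(w,z)=\ell(w,z)-\ell(w^*,z)-\ip{g(z)}{w-w^*}.
\]
It is nonnegative and $2$-Lipschitz in $w$. Let $G$ and $B(w)$ be the population means of $g(z)$ and $b(w,z)$, and let $\widehat G$ and $\widehat B(w)$ be their averages over $S$. Then
\begin{equation}\label{eq:decomp}
\cL(\hw;\D)-\cL(w^*;\D)=\hL(\hw;S)-\hL(w^*;S)+\ip{G-\widehat G}{\hw-w^*}+B(\hw)-\widehat B(\hw).
\end{equation}
The vector $G-\widehat G$ has mean zero, and $\E\norm{G-\widehat G}^2\le1/n$. Therefore
\[
\E\ip{G-\widehat G}{\hw-w^*}=\E\ip{G-\widehat G}{\hw-w^*/2}\le\lambda\,\E\norm{\hw-w^*/2}^2+\frac1{4\lambda n}.
\]
The first term on the right cancels the negative term of Lemma~\ref{lem:emp} with $u=w^*$. Taking expectations in \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:linear}
\Delta\le\frac\lambda4+\frac1{4\lambda n}+\frac dk+\E[B(\hw)-\widehat B(\hw)].
\end{equation}

Now form $S'$ by replacing $z_1$ with an independent sample, and let $\hw'\sim\pi_{S'}$. By symmetry, $\E[\widehat B(\hw)]=\E[b(\hw,z_1)]$. Since $\hw'$ is independent of $z_1$ and distributed as $\hw$,
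\begin{equation}\label{eq:small}
\E[b(\hw',z_1)]=\E[B(\hw)]=\Delta-\E\ip{G}{\hw-w^*}\le\Delta,
\end{equation}
where the inequality is Fact~\ref{fact:opt}. Apply Lemma~\ref{lem:nonneg} to $b(\cdot,z_1)$ for fixed $S,S'$, and then average. This gives
\[
\E[B(\hw)-\widehat B(\hw)]\le\zeta(\nu)\Delta+\frac{6\nu}{\lambda n}.
\]
Substituting into \eqref{eq:linear} and rearranging proves the theorem. \qed

\begin{cor}[Minimax upper bounds]\label{cor:upper}
The following bounds hold.
\begin{enumerate}
\item If $\delta>0$, then $\displaystyle R_{\eps,\delta}(n,d)^2\le(1+o(1))\left(\frac1{4n}+\frac{8d\log(1/\delta)}{\eps^2n^2}\right)$.
\item $\displaystyle R_{\eps,0}(n,d)\le(1+o(1))\left(\frac1{2\sqrt n}+\frac{4d}{\eps n}\right)$.
\item If $d=o(n)$, then $\displaystyle R(n,d)\le\frac{1+o(1)}{2\sqrt n}$.
\end{enumerate}
\end{cor}

\begin{proof}
Given $\nu\in(0,1/4]$, set
\[
A=\frac{1+24\nu}{4n}+\frac{4d}{\nu^2n^2},\qquad\lambda=2\sqrt A,\qquad k=\frac{\nu^2\lambda n^2}4.
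\]
The bound of Theorem~\ref{thm:upper} is then $\sqrt A/(1-\zeta(\nu))$. For part 1, take $\nu=\eps/(1+\sqrt{2\log(1/\delta)})$. This satisfies the condition of Theorem~\ref{thm:priv}, and it tends to zero because $\delta\le1/n^2$. For part 3, take $\nu=(d/n)^{1/3}$, so that $A=(1+40\nu)/(4n)$.

For part 2, take instead $\lambda=1/\sqrt n$ and $k=\eps n/4$. The algorithm is then $(\eps,0)$-DP and $\nu\le n^{-1/4}$, so Theorem~\ref{thm:upper} gives the claim.
\end{proof}

\section{A Lower Bound via Spherical Codes}\label{sec:lower}

We now show that no algorithm, private or not, has a constant below $1/2$. The losses we use are linear. They therefore satisfy all the smoothness and Hessian rank assumptions made in \cite{BFTT19}.

\begin{thm}[Lower bound for linear losses]\label{thm:lower}
There is an absolute constant $C$ such that, for all $n\ge1$ and all sufficiently large $d$, there is an $(n,r)$-hard instance in dimension $d$ with linear losses and
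\[
r=\left(\frac12-C\sqrt{\frac{\log d}d}-\frac Cn\right)\frac1{\sqrt n}.
\]
\end{thm}

We need two elementary estimates, whose proofs are in Appendix~\ref{app:estimates}.

\begin{lem}\label{lem:signal}
Let $d\ge3$, let $u$ be a unit vector, and let $z\sim\cN(\sqrt{d/n}\,u,I_d)$. Then $\E[z/\norm z]=\gamma u$, where $\gamma$ does not depend on $u$ and
\[
\gamma\ge\frac1{\sqrt n}\cdot\frac{1-1/d}{(1+2/d+1/n)^{3/2}}.
\]
\end{lem}

\begin{lem}\label{lem:cap}
Let $d\ge3$ and let $c$ be a coordinate of a uniformly random unit vector in $\re^d$. For $x\in(0,1)$,
\[
\PP[c\ge\sqrt x]\ge\frac{(1-x)^{(d-1)/2}}{2d},\qquad\PP[c^2\ge x]\le(1-x)^{(d-1)/2}.
\]
\end{lem}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance:}
Let $x=\frac12+C_0\sqrt{\log d/d}$, where the absolute constant $C_0$ is chosen below, and take $d$ large enough that $x<1$. Put
\[
N=\left\lceil2d^2(1-x)^{-(d-1)/2}\right\rceil.
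\]
Draw a \emph{code} $u_1,\dots,u_N$ of independent uniform unit vectors. Define
\[
\W=\mathrm{conv}\{u_1,\dots,u_N\},\qquad\Z=\re^d\setminus\{0\},\qquad\ell(w,z)=-\ip{w}{z/\norm z}.
\]
The prior picks a uniform index $I\in[N]$ and sets $\D=\cN(\sqrt{d/n}\,u_I,I_d)$. The algorithm knows the code. By Lemma~\ref{lem:signal}, the excess loss of $w\in\W$ is $\gamma(1-\ip{w}{u_I})$. So it suffices to find a code for which the output $\hw$ of every algorithm satisfies
\begin{equation}\label{eq:goal}
\E\ip{\hw}{u_I}\le\frac12+O\left(\sqrt{\log d/d}\right).
\end{equation}

\paragraph{The posterior:}
Let $Y=n^{-1/2}\sum_iz_i$. Given the code and $I$, this vector has law $\cN(\sqrt d\,u_I,I_d)$. Write
\[
y=Y/\norm Y,\qquad c_j=\ip{u_j}{y},\qquad v_j=u_j-c_jy.
\]
Given the code and the sample, the probability that $I=j$ is $p_j\propto\exp(\sqrt d\,\norm Y\,c_j)$. Every $w\in\W$ has $\norm w\le1$ and $|\ip wy|\le\max_j|c_j|$. Hence the conditional expectation of $\ip{\hw}{u_I}$, given the code, the sample and $\hw$, is
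\begin{equation}\label{eq:posterior}
\ip{\hw}{y}\sum_jp_jc_j+\Big\langle\hw,\sum_jp_jv_j\Big\rangle\ \le\ \max_jc_j^2+\Big\|\sum_jp_jv_j\Big\|.
\end{equation}
The right side does not involve the algorithm. We bound its expectation over the code, $I$ and $Y$. Some fixed code then satisfies the same bound.

\paragraph{The component along $y$:}
The variable $c_I^2$ is distributed as $(\sqrt d+\xi)^2/((\sqrt d+\xi)^2+X)$, where $\xi\sim\cN(0,1)$ and $X\sim\chi^2_{d-1}$ are independent. By Gaussian and chi-square tail bounds, with probability at least $1-1/d$ both $(\sqrt d+\xi)^2$ and $X$ are within $O(\sqrt{d\log d})$ of $d$. We can therefore choose $C_0$ so that
\begin{equation}\label{eq:true}
\PP[c_I^2>x]\le1/d.
\end{equation}
Given $(I,Y)$, the vectors $u_j$ with $j\ne I$ are independent and uniform. Define $x'>x$ by $1-x'=(1-x)d^{-8/(d-1)}$, so that $x'=x+O(\log d/d)$. Lemma~\ref{lem:cap} and a union bound give
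\[
\PP\Big[\max_{j\ne I}c_j^2\ge x'\Big]\le N(1-x)^{(d-1)/2}d^{-4}\le\frac3{d^2}\le\frac1d.
\]
Together with \eqref{eq:true}, this shows that $\E[\max_jc_j^2]\le x'+2/d$.

\paragraph{The component orthogonal to $y$:}
Given $(I,Y)$, all $N$ vectors $u_j$ are independent, and $u_I$ has density proportional to $\exp(\sqrt d\,\ip{Y}{u})$ on the sphere. The law of each $u_j$ is thus invariant under $v_j\mapsto-v_j$. Condition also on $c_1,\dots,c_N$. This fixes the weights $p_j$, while the $v_j$ remain independent with mean zero and norm at most one. Hence
\[
\E\Big\|\sum_jp_jv_j\Big\|^2\le\E\sum_jp_j^2=\E[p_I],
\]
where the equality holds because $(p_j)$ is the posterior distribution of $I$.

Let $H$ be the number of indices $j\ne I$ with $c_j\ge\sqrt x$. Then $H\sim\Bin(N-1,\phi)$ for a probability $\phi$ that satisfies $N\phi\ge d$, by Lemma~\ref{lem:cap}. If $c_I^2\le x$, each of these indices has $p_j\ge p_I$, so $p_I\le1/(H+1)$. Using \eqref{eq:true},
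\[
\E[p_I]\le\frac1d+\E\left[\frac1{H+1}\right]=\frac1d+\frac{1-(1-\phi)^N}{N\phi}\le\frac2d.
\]
The right side of \eqref{eq:posterior} therefore has expectation at most $x'+2/d+\sqrt{2/d}$. This proves \eqref{eq:goal} and the theorem. \qed

\paragraph{A note on the constraint set:}
The constant $1/2$ is also optimal when the constraint set is required to be the Euclidean ball. Keep the polytope $\W$ above, and use on the ball the convex $1$-Lipschitz loss
\[
\frac{\ell(w,z)+\gamma\,\mathrm{dist}(w,\W)}{1+\gamma}.
\]
Projecting a point onto $\W$ does not increase its population loss. So the lower bound holds with $\gamma/(1+\gamma)\ge(1-o(1))/\sqrt n$ in place of $\gamma$.

\section{The Price of Privacy}\label{sec:price}

Theorem~\ref{thm:lower} and the known privacy lower bounds show that the minimax loss is at least the larger of two terms. This says nothing about the effect of privacy when the second term is a small multiple of the first. The next theorem shows that it still has an effect. With Corollary~\ref{cor:upper}, it proves \eqref{eq:main}.

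\begin{thm}[Lower bound for private SCO]\label{thm:price}
Let $\psi=\min\{1,\sqrt{d\Lambda}/(\eps n)\}$. There is an absolute constant $c>0$ such that
\[
R_{\eps,\delta}(n,d)^2\ge(1-o(1))\left(\frac1{4n}+c\,\psi^2\right).
\]
\end{thm}

The idea is that an instance that is hard because of privacy needs only about a $\psi$ fraction of the samples. The remaining samples can carry the instance of Section~\ref{sec:lower} in an orthogonal subspace. The following lemma combines two instances in this way.

\begin{lem}\label{lem:sum}
For $i=1,2$, suppose there is an $(m_i,r_i)$-hard instance in dimension $d_i$, with $r_i\ge0$. Let $q_1,q_2\ge0$ sum to one, and let $s_i=\PP[\Bin(n,q_i)\le m_i]$. Then
\[
R(n,d_1+d_2)^2\ge(q_1s_1r_1)^2+(q_2s_2r_2)^2.
\]
If the instances are only privately hard, the same bound holds for $R_{\eps,\delta}(n,d_1+d_2)^2$.
\end{lem}

\begin{proof}
Call the two problems $(\W_i,\Z_i,\ell_i)$, and take $a_1,a_2>0$ with $a_1^2+a_2^2=1$. The set $\W=a_1\W_1\times a_2\W_2$ lies in the unit ball. Let $\Z$ be the disjoint union of $\Z_1$ and $\Z_2$. For $z\in\Z_i$, put $\ell((w_1,w_2),z)=a_i\,\ell_i(w_i/a_i,z)$. This loss is convex and $1$-Lipschitz. Draw $\D_1,\D_2$ independently from the two priors, and let $\D=q_1\D_1+q_2\D_2$. The excess loss of $(w_1,w_2)$ is $a_1q_1\Delta_1+a_2q_2\Delta_2$, where $\Delta_i\ge0$ is the excess loss of $w_i/a_i$ under $\D_i$.

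Fix an algorithm and an index $i$. Condition on which positions of the sample lie in $\Z_i$, and on the entries in all other positions. The distribution $\D_i$ still follows its prior, and the remaining entries are independent samples from it. The map from these entries to $\hw_i/a_i$ is an algorithm for instance $i$, and it is private if the original algorithm is. With probability $s_i$ it has at most $m_i$ samples. Therefore $\E[\Delta_i]\ge s_ir_i$.

The minimax loss is thus at least $a_1q_1s_1r_1+a_2q_2s_2r_2$. Taking the supremum over $a_1,a_2$ finishes the proof.
\end{proof}

The second instance comes from fingerprinting. Its analysis is in Appendix~\ref{app:fingerprint}.

\begin{lem}\label{lem:fingerprint}
Let $n$ and $d$ exceed a suitable absolute constant, and let $\delta\le1/n^2$. For every positive integer $m\le\min\{n,\sqrt{d\Lambda}/(100\eps)\}$, there is a privately $(m,1/4)$-hard instance in dimension $d$.
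\end{lem}

\subsubsection*{Proof of Theorem~\ref{thm:price}}

We apply Lemma~\ref{lem:sum} with $d_1=d_2=\lfloor d/2\rfloor$. The first instance is that of Theorem~\ref{thm:lower} with $m_1=n$. Thus $s_1=1$ and $r_1=(1-o(1))/(2\sqrt n)$.

Passing from $d$ to $\lfloor d/2\rfloor$ reduces $\sqrt{d\Lambda}$ by a factor of at most $3$. So Lemma~\ref{lem:fingerprint} supplies a second instance with $m_2=\lfloor\psi n/300\rfloor$ and $r_2=1/4$. Since $\psi n\to\infty$, eventually $m_2\ge\psi n/400$. Take $q_2=m_2/(2n)$. Markov's inequality gives $s_2\ge1/2$, and hence $q_2s_2r_2\ge\psi/6400$. Also $q_1^2\ge1-2q_2\ge1-\psi$. Therefore
\[
R_{\eps,\delta}(n,d)^2\ge\frac{1-o(1)}{4n}-\frac\psi{4n}+\frac{\psi^2}{6400^2}.
\]
The negative term is of lower order, because $\psi/n\le(\psi^2+1/n)/(2\sqrt n)$. \qed

\begin{cor}[When privacy is free]\label{cor:free}
As $n,d\to\infty$, the following are equivalent:
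\begin{enumerate}
\item $d\cdot\min\{d,\log(1/\delta)\}=o(\eps^2n)$;
\item $\sqrt n\,R_{\eps,\delta}(n,d)\to1/2$;
\item $R_{\eps,\delta}(n,d)/R(n,d)\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\kappa=d\Lambda/(\eps^2n)$, and suppose first that $\kappa\to0$. Use part 1 of Corollary~\ref{cor:upper} when $\Lambda=\log(1/\delta)$, and part 2 when $\Lambda=d$. Together with Theorem~\ref{thm:lower}, this gives
\[
\tfrac12-o(1)\le\sqrt n\,R(n,d)\le\sqrt n\,R_{\eps,\delta}(n,d)\le\tfrac12+o(1).
\]
Statements 2 and 3 follow.

Otherwise, pass to a subsequence on which $\kappa\to\kappa_0\in(0,\infty]$. Since $n\psi^2=\min\{n,\kappa\}$, Theorem~\ref{thm:price} gives $\liminf nR_{\eps,\delta}(n,d)^2\ge1/4+c\kappa_0$. Thus statement 2 fails. If $\kappa_0=\infty$, statement 3 fails because $nR(n,d)^2\le1$. If $\kappa_0<\infty$, then $d/n=\kappa\eps^2/\Lambda\to0$, since $\Lambda\ge\min\{d,2\log n\}$. Part 3 of Corollary~\ref{cor:upper} then gives $nR(n,d)^2\le1/4+o(1)$, so statement 3 fails again.
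\end{proof}

\paragraph{Note:}
By \cite{BFTT19}, the optimal loss for private SCO has, up to logarithmic factors, the order of the larger of the optimal losses for non-private SCO and for private empirical risk minimization. This relation cannot be sharpened to an asymptotic equality. If $\kappa$ is a sufficiently small positive constant, the optimal private empirical loss is $O(\sqrt{\kappa/n})$ \cite{BST14,GLL22}. The larger of the two is then $(1+o(1))/(2\sqrt n)$. By Theorem~\ref{thm:price}, the optimal loss for private SCO exceeds this by a factor bounded away from one.

\section{Smooth and Non-smooth Losses in High Dimension}\label{sec:high}

Our non-private upper bound assumes $d=o(n)$, although the rate $1/\sqrt n$ holds in every dimension. In this section we show that the assumption is necessary for general losses, and that smoothness can replace it.

\begin{thm}[The constant without privacy]\label{thm:high}
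As $n,d\to\infty$, the following hold.
\begin{enumerate}
\item $\sqrt n\,R(n,d)\to1/2$ if and only if $d=o(n)$.
\item If $d/n\to\infty$ and $\beta/\sqrt n\to\infty$, then $R(n,d)\ge R^\beta(n,d)\ge(1-o(1))/\sqrt{en}$.
\item If $\beta=o(\sqrt n)$, then $\sqrt n\,R^\beta(n,d)\to1/2$, however fast $d$ grows.
\end{enumerate}
\end{thm}

The lower bounds use an instance in which each sample reveals some coordinates of the optimum.

\begin{lem}\label{lem:erasure}
For all $m,d\ge1$, there is an $(m,r)$-hard instance in dimension $d$ with
\[
r=\frac1{\sqrt{e(m+1)}}\left(1-\frac{e(m+1)}{2d}\right).
\]
\end{lem}

\begin{proof}
Let $\W$ be the unit ball. The prior draws $u$ uniformly from $\{\pm1/\sqrt d\}^d$. A sample is $z=(T,u_T)$, where $T\subseteq[d]$ contains each coordinate independently with probability $1/(m+1)$. The loss is $\ell(w,z)=\norm{w_T-u_T}$, so the minimum population loss is zero.

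Let $U$ be the set of coordinates that appear in none of the $m$ samples, and let $T$ come from a fresh sample. Given the data, the output $\hw$ and $T$, the vector $u_U$ has the same law as $-u_U$. Averaging over these two values and using the triangle inequality gives
\[
\E\norm{\hw_T-u_T}\ge\E\norm{u_{T\cap U}}=\E\sqrt{X/d},\qquad X=|T\cap U|.
\]
Here $X\sim\Bin(d,p)$ with $p=\frac1{m+1}\left(\frac m{m+1}\right)^m\ge\frac1{e(m+1)}$. For $t\ge0$ we have $\sqrt t\ge(3t-t^2)/2$, since the difference is $\sqrt t\,(\sqrt t-1)^2(\sqrt t+2)/2$. Apply this to $t=X/(dp)$, which has mean $1$ and variance at most $1/(dp)$. We get
\[
\E\sqrt{X/d}\ge\sqrt p-\frac1{2d\sqrt p}.
\]
The right side increases with $p$, and the lemma follows.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:high}}

\paragraph{Part 1:}
If $d=o(n)$, combine Corollary~\ref{cor:upper} with Theorem~\ref{thm:lower}. Otherwise, pass to a subsequence on which $d\ge\alpha n$ for a fixed $\alpha\in(0,1]$. Apply Lemma~\ref{lem:sum} with
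\[
d_1=d_2=\lfloor d/2\rfloor,\qquad q_2=1-q_1=\alpha/50,\qquad m_i=\lceil q_in+n^{2/3}\rceil.
\]
Chebyshev's inequality gives $s_1,s_2\to1$. Theorem~\ref{thm:lower} supplies a first instance with $r_1^2=(1-o(1))/(4m_1)$. Eventually $d_2\ge20(m_2+1)$, so Lemma~\ref{lem:erasure} supplies a second instance with $r_2^2\ge0.31/(m_2+1)$. Hence, along the subsequence,
\[
\liminf nR(n,d)^2\ge\frac{q_1}4+0.31\,q_2\ge\frac14+\frac\alpha{1000}.
\]

\paragraph{Part 2:}
Use Lemma~\ref{lem:erasure} with $m=n$, and replace each loss by its Moreau envelope $\min_{v\in\re^d}\{\ell(v,z)+\frac\beta2\norm{w-v}^2\}$. The envelope is convex, $1$-Lipschitz and $\beta$-smooth, and it lies between $\ell-1/(2\beta)$ and $\ell$. Every excess loss therefore changes by at most $1/(2\beta)=o(1/\sqrt n)$.

\paragraph{Part 3:}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, set $\lambda=1/\sqrt n$, let $\hw$ be the minimizer of $J_S$ over $\W$, and let $\Delta$ be its expected excess loss. The left side of \eqref{eq:segment} is now nonpositive. So the conclusion of Lemma~\ref{lem:emp} holds without the term $d/k$, and so does \eqref{eq:linear}. Inequality \eqref{eq:small} also holds, with $\hw'$ the minimizer of $J_{S'}$.

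Both objectives are $\lambda$-strongly convex and their difference is $(2/n)$-Lipschitz. As in \cite{BE02,SSSS09}, this gives $\norm{\hw-\hw'}\le2/(\lambda n)=2/\sqrt n$. The function $b(\cdot,z)$ is nonnegative and $\beta$-smooth on $\re^d$, so it has the self-bounding property $\norm{\nabla b}^2\le2\beta b$ (cf.\ \cite{SST10}). By convexity of $b$, Jensen's inequality and \eqref{eq:small},
\[
\E[b(\hw',z_1)-b(\hw,z_1)]\le\frac2{\sqrt n}\,\E\norm{\nabla b(\hw',z_1)}\le\sqrt{\frac{8\beta\Delta}n}.
\]
Thus $t=\sqrt n\,\Delta$ satisfies $t\le\frac12+\sqrt{8\beta t/\sqrt n}$. Since $\beta=o(\sqrt n)$, this forces $t\le\frac12+o(1)$. \qed

\appendix

\section{Proofs of Lemmas~\ref{lem:signal} and~\ref{lem:cap}}\label{app:estimates}

Let $\xi,\xi'\sim\cN(0,1)$, $X\sim\chi^2_{d-1}$ and $X'\sim\chi^2_{d+1}$ be independent.

\paragraph{Lemma~\ref{lem:signal}:}
For $z\sim\cN(tu,I_d)$, rotational symmetry gives $\E[z/\norm z]=f(t)u$, where
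\[
f(t)=\E\left[\frac{t+\xi}{\sqrt{(t+\xi)^2+X}}\right],\qquad f(0)=0.
\]
The derivative of the integrand in $t$ lies between $0$ and $X^{-1/2}$, which is integrable for $d\ge3$. So we may differentiate under the expectation. Comparing densities shows that $\E[X\varphi(X)]=(d-1)\E[\varphi(X')]$ for every measurable $\varphi\ge0$. Hence, by Jensen's inequality,
\[
f'(t)=\E\left[\frac X{((t+\xi)^2+X)^{3/2}}\right]=(d-1)\,\E\left[((t+\xi)^2+X')^{-3/2}\right]\ge\frac{d-1}{(t^2+d+2)^{3/2}}.
\]
Integrating over $0\le t\le\sqrt{d/n}$ gives $\gamma\ge\sqrt{d/n}\,(d-1)(d/n+d+2)^{-3/2}$, which is the stated bound. \qed

\paragraph{Lemma~\ref{lem:cap}:}
The density of $c$ on $[-1,1]$ is proportional to $(1-t^2)^{(d-3)/2}$, and this function has integral at most $2$. Therefore
\[
\PP[c\ge\sqrt x]\ge\frac12\int_{\sqrt x}^1t\,(1-t^2)^{(d-3)/2}\,dt=\frac{(1-x)^{(d-1)/2}}{2(d-1)}.
\]
For the upper bound, $c^2$ is distributed as $\xi^2/(\xi^2+X)$, which is at most $(\xi^2+\xi'^2)/(\xi^2+\xi'^2+X)$. The latter has the $\mathrm{Beta}(1,\frac{d-1}2)$ distribution, so it exceeds $x$ with probability $(1-x)^{(d-1)/2}$. \qed

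\section{Proof of Lemma~\ref{lem:fingerprint}}\label{app:fingerprint}

We use the correlation identity of \cite{DSSUV15}. The dependence on $\delta$ comes from repeated data points, as in \cite{SU16}.

Let $\W$ be the unit ball, $\Z=\{\pm1\}^d$ and $\ell(w,z)=-\ip wz/\sqrt d$. Put $K=\lceil0.08\sqrt{d/\Lambda}\,\rceil$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $x_1,\dots,x_K\in\Z$ independently, each with independent coordinates and mean $\theta$. Let $\D$ be the uniform distribution on this list, and let $\bar x$ be its mean. The excess loss of an output $\hw$ is $(\norm{\bar x}-\ip{\hw}{\bar x})/\sqrt d$. By Jensen's inequality,
\[
\E\norm{\bar x}\ge\E\norm\theta\ge\E\norm\theta_1/\sqrt d=\sqrt d/2.
\]
It therefore suffices to prove that $\E\ip{\hw}{\bar x}/\sqrt d\le1/4$ for every private algorithm.

Let $T_i=\ip{\hw}{x_i-\theta}/\sqrt d$ and $f_j(\theta)=\E[\hw_j\mid\theta]$. Each $f_j$ is a polynomial in $\theta$. Differentiating the probability of the list $(x_1,\dots,x_K)$ gives
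\[
(1-\theta_j^2)\,\partial_jf_j(\theta)=\E\Big[\hw_j\sum_{i=1}^K(x_{ij}-\theta_j)\ \Big|\ \theta\Big].
\]
After integration by parts in $\theta_j$, the mean of the left side is $2\E[\theta_j\hw_j]$. Summing over $j$ shows that $\sum_i\E[T_i]=2\E\ip{\hw}{\theta}/\sqrt d$. Hence
\begin{equation}\label{eq:fp}
\frac{\E\ip{\hw}{\bar x}}{\sqrt d}=\left(\frac12+\frac1K\right)\sum_{i=1}^K\E[T_i].
\end{equation}

The sample is generated by $m$ independent uniform indices in $[K]$. Fix $i$, condition on these indices, and let $n_i$ be the number of them equal to $i$. Replace these $n_i$ entries by one fresh copy of $x_i$, drawn independently given $\theta$, and call the resulting output $\hw'$. Given $\theta$, the vector $\hw'$ is independent of $x_i$. Hoeffding's inequality thus gives $\PP[\ip{\hw'}{x_i-\theta}/\sqrt d>t]\le e^{-dt^2/2}$ for $t\ge0$. By group privacy,
\[
\PP[T_i>t\mid n_i]\le\min\left\{1,\ e^{\eps n_i-dt^2/2}\right\}+n_ie^{\eps n_i}\delta.
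\]
Since $T_i\le2$, we integrate over $0\le t\le2$, splitting the first term at $t=\sqrt{2\eps n_i/d}$. This gives
\[
\E[T_i\mid n_i]\le\sqrt{\frac{2\eps n_i}d}+\sqrt{\frac\pi{2d}}+2n_ie^{\eps n_i}\delta.
\]
Now $n_i\sim\Bin(m,1/K)$. So $\E\sqrt{n_i}\le\sqrt{m/K}$ and, since $\eps\le1$,
\[
\E[n_ie^{\eps n_i}]=\frac mK\,e^\eps\left(1+\frac{e^\eps-1}K\right)^{m-1}\le\frac{3m}K\,e^{2\eps m/K}.
\]
Summing over $i$, we obtain
\[
\sum_{i=1}^K\E[T_i]\le\sqrt{\frac{2\eps mK}d}+K\sqrt{\frac\pi{2d}}+6m\delta\,e^{2\eps m/K}.
\]

We bound the three terms using $\eps m\le\sqrt{d\Lambda}/100$. First, $\eps mK/d\le0.0008+0.01\sqrt{\Lambda/d}\le0.0108$, so the first term is at most $0.15$. The second term is $O(1/\sqrt\Lambda)$, and $\Lambda\ge\min\{d,2\log n\}$. Finally, $2\eps m/K\le\Lambda/4$, so the third term is at most $6n\delta^{3/4}\le6/\sqrt n$. For sufficiently large $n$ and $d$, the total is at most $1/6$. The right side of \eqref{eq:fp} is then at most $\frac32\cdot\frac16=\frac14$, as required. \qed

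\end{document}
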